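# Distilling at an Unknown Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

In distillation, a small student is fit to a large teacher's predictions on unlabeled data. Cotter et al. (2021) proved a guarantee for the student that treats all sharpened versions of the true class probabilities alike, hard labels included. We determine how far such a guarantee can be improved. Our measure is the worst-case ratio of the student's 0-1 risk to that of the best model in its class, given unlimited unlabeled data and no true labels.

With hard labels from a Bayes-optimal teacher, the best possible ratio is 3. Suppose instead that the teacher reports the true probabilities at one unknown temperature. Then, for any number of classes, the best ratio is exactly $2$ for deterministic rules and exactly $(5+4\sqrt2)/7\approx1.52$, in expectation, for randomized rules. With separate unknown temperatures on $k\ge2$ known groups of inputs, these ratios become $3$ and $3-2/k$. Ratio 2 remains attainable if the teacher only gets right the most likely label and the ordering of examples by confidence. Ordinary distillation does not realize these gains: risk minimization on any fixed number of relabelings, chosen without reference to the student class, has worst-case ratio at least 3.

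## 1 Introduction

The usual account of distillation holds that soft labels help because they estimate class probabilities. Overparameterized teachers fit this account poorly, since they can be accurate and badly overconfident at once. Their training labels are of little use for correcting this, because the teacher has memorized them.

Cotter et al. [5] model such a teacher as a *margin-preserving* transformation of the true probabilities, the main examples being temperature scaling and hard thresholding. They prove one bound for all these transformations and conclude that hard labels are enough. However, their bound measures the student class by how well it can imitate the teacher. It does not say whether distillation finds a good member of the class. A small student must contradict the teacher somewhere, and it should do so where the true label is close to a coin flip. Hard labels do not reveal where that is. Overconfident soft labels reveal something, but on an unknown scale.

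We determine the exact worst-case value of this partial information. For one unknown temperature, the following simple rule is optimal among deterministic rules:

1. For each candidate temperature, soften the teacher's predictions on the unlabeled data.
2. Find the student with the smallest 0-1 risk against these softened labels.
3. Return the student whose risk, against its own labels, is smallest.

Our contributions are: (i) rules that beat the ratio 3 without calibrating the teacher, with finite-sample bounds that tolerate an imperfect teacher (Section 3); (ii) lower bounds giving the optimal ratios in Table 1 (Section 4.1); (iii) versions of two of these bounds that survive the addition of true labels (Section 4.2); and (iv) a proof that no fixed number of relabelings, chosen independently of the student class, lets risk minimization beat 3 (Section 4.3). The main technical result is the randomized upper bound, which holds for every number of classes $m$.

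| What the teacher gets right | Deterministic | Randomized |
|---|---|---|
| Most likely label (e.g. hard labels) | $3$ | $3$ |
| Probabilities, up to $k\ge2$ temperatures | $3$ | $3-2/k$ |
| Probabilities, up to one temperature | $2$ | $(5+4\sqrt2)/7$ |
| Most likely label and confidence order, $m=2$ | $2$ | $(5+4\sqrt2)/7$ |
| Most likely label and confidence order, $m\ge3$ | $2$ | in $[2-\frac1{m-1},\,2]$ |

*Table 1: Optimal ratios to the best student, with unlimited unlabeled data and no true labels. The first three rows hold for every $m\ge2$. Only the last entry is not determined exactly.*

### 1.1 Illustration

Take a binary problem with two inputs $a$ and $b$, whose masses are in proportion $1:\lambda$ with $0<\lambda<1$. The label of $b$ is noiseless. The teacher is certain at $b$ and almost certain at $a$. There are two students: $h_a$ contradicts the teacher only at $a$, and $h_b$ only at $b$.

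If the teacher is calibrated, $a$ is almost noiseless. If the teacher is heavily sharpened, $a$ is almost a coin flip. In the limit, and in units of the mass of $a$, the risks are:

| | $h_a$ | $h_b$ |
|---|---|---|
| Calibrated teacher | $1$ | $\lambda$ |
| Sharpened teacher | $1/2$ | $1/2+\lambda$ |

Imitating the teacher selects $h_b$. This can cost a factor $1+2\lambda$, which approaches 3. The rule above selects the column containing the smallest entry. It switches students at $\lambda=1/2$ and never loses more than a factor 2. A randomized choice does better still, and its worst case is $\lambda=\sqrt2-1$. We will show that, with one unknown temperature, no student class, distribution or number of labels is harder than this example.

## 2 Distillation

Earlier guarantees relative to the best student are mainly of two kinds. The first uses only the teacher's accuracy. The triangle-inequality analysis of teacher-labeled data, which we associate with Urner et al. [14], bounds the student's risk by the best risk in its class plus twice the teacher's risk. For a Bayes-optimal teacher this gives the ratio 3. We claim no novelty for this bound, and regard its tightness without true labels as folklore.

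The second kind, due to Menon et al. [13] and Dao et al. [6], approaches the best student when the teacher approaches the true probabilities. Its error terms do not vanish for an overconfident teacher. Kaplun et al. [10] allow noisy teachers, but their distillation guarantees assume a margin and a student class containing the Bayes classifier. We know of no earlier ratio below 3 for an arbitrary student class and an uncalibrated teacher, without true labels.

With held-out true labels, one can repair the teacher instead. Guo et al. [8] fit the temperature, and Kontonis et al. [12] estimate the teacher's reliability by isotonic regression. Ushio et al. [15] study soft labels distorted by an unknown increasing map, which is essentially the binary case of our confidence-order model. They recalibrate with true labels in order to estimate the Bayes error.

We borrow several ideas. Minimizing jointly over a model and a set of plausible labels is the optimistic principle of superset learning [9]. One of our objectives is Chow's risk [4] with abstention cost $1/2$. Measuring missing numerical information by a worst-case ratio is the approach of metric distortion in voting [1]. There, randomized rules attain $3-2/k$ with $k$ candidates [7, 11], and our reweighting is similar in spirit to the rule of Gkatzelis et al. [7]. In our setting, however, $k$ counts temperatures, and the number of candidate students is unrestricted. Finally, Bousquet et al. [2] use minimax duality to improve a factor 3 to 2 in density estimation by leaving the model class. Our students stay in their class, as model compression [3] requires.

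## 3 Uncalibrated Soft Labels Beat Hard Labels

Let $D$ be a distribution on $\mathcal X\times[m]$, with marginal $D_{\mathcal X}$ and class probabilities $p^*:\mathcal X\to\Delta^m$. For any $p:\mathcal X\to\Delta^m$ and classifier $h$, write
$$R_p(h)=\mathbb E_{x\sim D_{\mathcal X}}\big[1-p_{h(x)}(x)\big].$$
Let $\hat R_p(h)$ be the same average over an i.i.d. unlabeled sample $S^u$ of size $n^u$. The true risk is $R=R_{p^*}$, and $h^*$ is the Bayes classifier. As in [5], an argmax resolves ties toward the larger label. The student class $\mathcal H$ is finite, and $\mathrm{OPT}=\min_{h\in\mathcal H}R(h)$.

The teacher is a fixed map $p^t:\mathcal X\to\Delta^m$, with label $t(x)=\arg\max_i p^t_i(x)$ and confidence $s(x)=\max_i p^t_i(x)$. A transformation $\phi:\Delta^m\to\Delta^m$ is *margin-preserving* if it keeps the argmax and does not shrink the gap between the largest coordinate and any other. Theorem 1 of [5] states that, for any such $\phi$, a minimizer $\hat h\in\mathcal H$ of $\hat R_{p^t}$ satisfies, with probability at least $1-\delta$,
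$$R(\hat h)-R(h^*)\le O\!\Big(\sqrt{\tfrac{\log(|\mathcal H|/\delta)}{n^u}}\Big)+\Big(\min_{h\in\mathcal H}R_{p^t}(h)-\min_{h:\mathcal X\to[m]}R_{p^t}(h)\Big)+\mathbb E\|p^t-\phi(p^*)\|_1. \tag{1}$$

We describe what is known about the teacher by a family of class-probability functions compatible with it. Let $\phi_\beta(z)_i=z_i^\beta/\sum_jz_j^\beta$, with the convention $0^\beta=0$ for all $\beta\ge0$.

- **Correct top label.** $\mathcal P_{\rm top}$ contains all $p$ under which $t(x)$ is a most likely label for every $x$. It contains $p^*$ whenever $p^t=\phi(p^*)$ for a margin-preserving $\phi$.
- **Correct confidence order.** $\mathcal P_{\rm ord}$ contains those $p\in\mathcal P_{\rm top}$ for which $p_{t(x)}(x)$ is a nondecreasing function of $s(x)$. The teacher's other coordinates may be arbitrary.
- **$k$ unknown temperatures.** Given a known grouping $g:\mathcal X\to[k]$, the family $\mathcal P_k$ consists of $p^\beta(x)=\phi_{\beta_{g(x)}}(p^t(x))$ for $\beta\in[0,1]^k$. The temperature-scaled teacher $p^t=\phi_\alpha(p^*)$ of [5], with $1\le\alpha<\infty$, corresponds to $k=1$ and $\beta=1/\alpha$.

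A *distillation rule* receives $\mathcal H$, the teacher, the family and $S^u$. It returns a possibly random $\hat h\in\mathcal H$. Define
$$\rho_1=\frac{5+4\sqrt2}{7},\qquad \rho_k=3-\frac2k\quad(k\ge2).$$

**Theorem 1.** *Let $m\ge2$. Consider the following pairs $(\mathcal P,\rho)$:*

*(a) for deterministic rules, $(\mathcal P_{\rm top},3)$, $(\mathcal P_1,2)$ and $(\mathcal P_{\rm ord},2)$;*

*(b) for randomized rules, $(\mathcal P_k,\rho_k)$ for every $k\ge1$, and $(\mathcal P_{\rm ord},\rho_1)$ when $m=2$.*

*For each pair there is a rule with the following property. For every $D$, every fixed $p\in\mathcal P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S^u$,*
$$\mathbb E\,R(\hat h)\le\rho\cdot\mathrm{OPT}+(\rho+1)\Bigg(\underbrace{\sqrt{\frac{\ln(2|\mathcal H|/\delta)}{2n^u}}}_{\text{sampling error}}+\underbrace{\frac12\,\mathbb E_x\|p(x)-p^*(x)\|_1}_{\text{teacher error}}\Bigg).$$
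*The expectation on the left is over the rule's own randomness.*

The rule is not told $p$, and the teacher error can be made zero whenever $p^*\in\mathcal P$. The sampling error has the same order as in (1). For an infinite class it can be replaced by any uniform bound on $|\hat R_p-R_p|$, such as the Natarajan-dimension bound in [5].

Our teacher error compares $p^*$ with a softened teacher, whereas (1) compares the teacher with a sharpened $p^*$. This change is necessary. The last term of (1) vanishes for a hard Bayes-optimal teacher, for which Theorem 3 excludes every ratio below 3.

The deterministic rule for $\mathcal P_1$ is the one in the introduction:
$$(\hat\beta,\hat h)\in\arg\min_{\beta\in[0,1],\,h\in\mathcal H}\hat R_{p^\beta}(h).\tag{2}$$
The rule for $\mathcal P_{\rm ord}$ discards examples below a confidence threshold, at a price of $1/2$ each. With $\nu$ the empirical distribution of $S^u$, it is
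$$(\hat c,\hat h)\in\arg\min_{c\in\mathbb R,\,h\in\mathcal H}Q_c(h),\qquad Q_c(h)=\tfrac12\,\nu(s<c)+\nu(s\ge c,\ h\ne t).\tag{3}$$
The randomized rules draw $\hat h$ from any distribution $\sigma$ on $\mathcal H$ that satisfies the linear constraints
$$\mathbb E_{h\sim\sigma}\hat R_p(h)\le\rho\min_{h\in\mathcal H}\hat R_p(h)\qquad\text{for all }p\in\mathcal P.\tag{4}$$
Like empirical risk minimization for the 0-1 loss, these rules need not be computationally efficient.

The main work is to show that (4) is feasible. By duality, we may suppose that the temperatures are drawn from a known prior. We draw temperatures from that prior, reweighted toward sharper labels, and return the best student for the draw. To analyze this, we write each temperature-scaled distribution as a mixture of uniform distributions on nested sets of labels. This reduces the problem to a single inequality about a monotone integer-valued function. All proofs are in Appendix A.

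## 4 Lower Bounds

In this section the rule is given $D_{\mathcal X}$ itself, so unlabeled data is unlimited, and the teacher error is zero. The *optimal ratio* of a family is the infimum of those $\rho$ for which some rule achieves $\mathbb E R(\hat h)\le\rho\cdot\mathrm{OPT}$ for every finite domain, student class, teacher and $D$ with $p^*$ in the family.

### 4.1 Optimality of the Ratios

**Theorem 2.** *Let $m\ge2$, and consider rules with no true labels.*

*(a) The optimal deterministic ratio is $2$ for $\mathcal P_1$ and $\mathcal P_{\rm ord}$. It is $3$ for $\mathcal P_{\rm top}$ and for $\mathcal P_k$ with $k\ge2$.*

*(b) The optimal randomized ratio is $\rho_k$ for $\mathcal P_k$ and $3$ for $\mathcal P_{\rm top}$. For $\mathcal P_{\rm ord}$ it is at least $\rho_1$, with equality when $m=2$.*

Our examples approach these constants as the possible sharpening grows, but moderate sharpening already has a substantial cost. In Section 1.1, let $\lambda=7/11$ and let the teacher's confidence at $a$ be $32/33$. The risks of $(h_a,h_b)$ are proportional to $(32/33,\,2/3)$ if $\alpha=1$, and to $(2/3,\,32/33)$ if $\alpha=5$. Every deterministic rule loses a factor $16/11$ in one of the two cases.

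### 4.2 Adding True Labels

A few temperatures can be fitted on a validation set whose size does not depend on the student class. The information missing from the other two families is harder to replace.

**Theorem 3.** *Let $d\ge1$, and give the rule $n$ i.i.d. labeled examples from $D$ as well. In each case below there is a student class of Natarajan dimension $d$ such that, for every rule, some $D$ with $\mathrm{OPT}=R(h^*)=\tau$ satisfies the stated bound.*

*(a) Let $m\ge2$, let $r\ge2$ be an integer, and let $0<\tau\le1/(2r)$. If the teacher gives the hard labels of $h^*$, then*
$$\mathbb E R(\hat h)\ge\Big(3-\frac2r-\frac{2n\tau}d\Big)\tau .$$

*(b) Let $m\ge3$ and $0<\tau\le1/2$. There is a margin-preserving teacher with $p^*\in\mathcal P_{\rm ord}$ for which*
$$\mathbb E R(\hat h)\ge\Big(2-\frac1{m-1}-\frac{n\tau}d\Big)\tau .$$

In the example for (a), the middle term of (1) equals $2\tau$. So for hard labels, no rule can lower the coefficient of that term while $n=o(d/\tau)$. Nor can the term be replaced by any multiple of the true approximation error $\mathrm{OPT}-R(h^*)$, which is zero here. Part (b) shows that, as $m$ grows, the label-free rule (3) is asymptotically optimal even among randomized rules with $o(d/\tau)$ true labels.

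### 4.3 Comparison with Fixed Relabelings

One might hope to beat 3 by transforming the teacher's outputs once, or by trying a fixed list of transformations. Call any map $\psi:\Delta^2\to\Delta^2$ a *relabeling*. Examples include thresholding, temperature scaling, label smoothing and discarding low-confidence examples, which corresponds to the output $(\frac12,\frac12)$.

**Theorem 4.** *For every $K\ge1$ and $\varepsilon\in(0,1)$ there are a marginal and a binary teacher $p^t$ with the following property. Let $\psi_1,\dots,\psi_K$ be random relabelings with any joint law, which may depend on the marginal and the teacher. Then there are a finite class $\mathcal H$ and a $p^*$ with $p^t=\phi_\alpha(p^*)$, $\alpha\ge1$, such that with probability at least $1-\varepsilon$, each of the $K$ risks $R_{\psi_i\circ p^t}$ has a minimizer $h\in\mathcal H$ with*
$$R(h)\ge(3-\varepsilon)\,\mathrm{OPT}>0.$$
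*If $\psi_i$ never outputs $(\frac12,\frac12)$, this holds for all of its minimizers.*

The theorem applies however one selects among the $K$ students, even with access to their true risks. Rules (2) and (3) escape it because they optimize the relabeling jointly with the student.

## 5 Conclusions and Future Work

Soft labels need not be probabilities to improve on hard labels. When the teacher's top label is correct, a correct ordering of examples by confidence lowers the optimal deterministic ratio from 3 to 2. Correct probabilities up to one temperature let a randomized rule reach about 1.52. In the worst case, these gains require adapting the relabeling to the student.

We do not claim that our worst-case results explain the experiments of [5], whose soft-label students were trained on unmodified teacher outputs. Three questions remain open: the exact randomized ratio for $\mathcal P_{\rm ord}$ with $m\ge3$, the optimal ratios when $\alpha$ has a known upper bound, and whether similar gains are available through convex surrogate losses.

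## References

[1] E. Anshelevich, O. Bhardwaj and J. Postl. Approximating optimal social choice under metric preferences. AAAI, 2015.

[2] O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. COLT, 2019.

[3] C. Buciluǎ, R. Caruana and A. Niculescu-Mizil. Model compression. KDD, 2006.

[4] C. K. Chow. On optimum recognition error and reject tradeoff. IEEE Transactions on Information Theory, 1970.

[5] A. Cotter, A. K. Menon, H. Narasimhan, A. S. Rawat, S. J. Reddi and Y. Zhou. Distilling double descent. arXiv:2102.06849, 2021.

[6] T. Dao, G. M. Kamath, V. Syrgkanis and L. Mackey. Knowledge distillation as semiparametric inference. ICLR, 2021.

[7] V. Gkatzelis, D. Halpern and N. Shah. Resolving the optimal metric distortion conjecture. FOCS, 2020.

[8] C. Guo, G. Pleiss, Y. Sun and K. Q. Weinberger. On calibration of modern neural networks. ICML, 2017.

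[9] E. Hüllermeier and W. Cheng. Superset learning based on generalized loss minimization. ECML PKDD, 2015.

[10] G. Kaplun, E. Malach, P. Nakkiran and S. Shalev-Shwartz. Knowledge distillation: bad models can be good role models. arXiv:2203.14649, 2022.

[11] D. Kempe. Communication, distortion, and randomness in metric voting. AAAI, 2020.

[12] V. Kontonis et al. SLaM: student-label mixing for distillation with unlabeled examples. arXiv:2302.03806, 2023.

[13] A. K. Menon, A. S. Rawat, S. J. Reddi, S. Kim and S. Kumar. A statistical perspective on distillation. ICML, 2021.

[14] R. Urner, S. Ben-David and S. Shalev-Shwartz. Access to unlabeled data can speed up prediction time. ICML, 2011.

[15] R. Ushio, T. Ishida and M. Sugiyama. Practical estimation of the optimal classification error with soft labels and calibration. arXiv:2505.20761, 2025.

## A Proofs

In Sections A.1 and A.2, $\nu$ is any finitely supported distribution on $\mathcal X$, and $\hat R_p$ is the risk under $\nu$. We show that (4) holds for each pair in Theorem 1, with $\sigma$ a point mass in the deterministic cases.

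### A.1 Deterministic Rules

**Correct top label.** Let $\hat h$ minimize $\nu(h\ne t)$. For $p\in\mathcal P_{\rm top}$ and $h\in\mathcal H$, the triangle inequality and the optimality of $t$ give
$$\hat R_p(\hat h)\le\hat R_p(t)+\nu(h\ne t)\le2\hat R_p(t)+\hat R_p(h)\le3\hat R_p(h).$$

**One temperature.** Let $a_\beta(x)=1-p^\beta_{t(x)}(x)$. This is nonincreasing in $\beta$, because $p^\beta_{t}=1/\sum_j(p^t_j/p^t_t)^\beta$. At every input and for every label $\ell$,
$$|p^\beta_\ell-p^{\hat\beta}_\ell|\le\max(a_\beta,a_{\hat\beta})=a_{\min(\beta,\hat\beta)}.$$
Indeed, for $\ell=t$ the left side is $|a_\beta-a_{\hat\beta}|$. For $\ell\ne t$, the two probabilities lie in $[0,a_\beta]$ and $[0,a_{\hat\beta}]$.

The minimum in (2) exists by continuity. For any $h\in\mathcal H$, we have $\mathbb E_\nu a_\beta\le\hat R_{p^\beta}(h)$ and $\mathbb E_\nu a_{\hat\beta}\le\hat R_{p^{\hat\beta}}(\hat h)\le\hat R_{p^\beta}(h)$. Hence
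$$\hat R_{p^\beta}(\hat h)\le\hat R_{p^{\hat\beta}}(\hat h)+\mathbb E_\nu a_{\min(\beta,\hat\beta)}\le2\hat R_{p^\beta}(h).$$

**Correct confidence order.** Fix $p\in\mathcal P_{\rm ord}$, and define the functions $w=(2p_t-1)_+$ and $e=(\frac12-p_t)_+$ of $x$. Then
$$1-p_t=\frac{1-w}2+e,\qquad 1-p_\ell\ge\max(p_t,1-p_t)=\frac{1+w}2+e\quad(\ell\ne t).$$
Since $w\in[0,1]$ is a nondecreasing function of $s$, there is a random threshold $C$ with $\Pr(C\le s(x))=w(x)$ on the support of $\nu$. We have $\mathbb E_CQ_C(h)=\mathbb E_\nu[\frac{1-w}2+w\mathbf 1(h\ne t)]$, so
$$\hat R_p(h)\ge\mathbb E_CQ_C(h)+\mathbb E_\nu e.\tag{5}$$

Let $(\hat c,\hat h)$ solve (3), and put $V_c=\nu(\hat h\ne t)+\frac12\nu(\hat h=t,\ s<c)$. Bounding the loss by 1 wherever $\hat h\ne t$ gives $\hat R_p(\hat h)\le\mathbb E_CV_C+\mathbb E_\nu e$. For every $c$ and every $h\in\mathcal H$,
$$V_c\le Q_{\hat c}(\hat h)+\tfrac12\nu\big(s<\max(c,\hat c)\big)\le2Q_c(h).$$
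The first inequality holds input by input. An input with $s<\hat c$ contributes 1 to the middle expression, and any other input contributes $\mathbf 1(\hat h\ne t)+\frac12\mathbf 1(s<c)$. The second inequality holds because both summands are at most $\max(Q_{\hat c}(\hat h),Q_c(h))=Q_c(h)$. Averaging over $C$ and applying (5) gives $\hat R_p(\hat h)\le2\hat R_p(h)$. ∎

### A.2 Randomized Rules

Call a family $\{p^\theta:\theta\in\Theta\subseteq\mathbb R^k\}$ *$k$-nested* if each $x$ has a group $g(x)\in[k]$, an ordering of the labels, and a function $J_x(\cdot,\cdot)$ with values in $[m]$, nonincreasing in its first argument, such that the $\ell$-th label in the ordering has probability
$$\int_0^1\frac{\mathbf 1\big(\ell\le J_x(\theta_{g(x)},\xi)\big)}{J_x(\theta_{g(x)},\xi)}\,d\xi$$
under $p^\theta(x)$. In words, the label is uniform on a random initial segment, which shrinks as $\theta_{g(x)}$ grows.

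**Lemma 1.** *The family $\mathcal P_k$ is $k$-nested.*

*Proof.* Order the labels so that $z=p^t(x)$ is nonincreasing. Let $q=\phi_\beta(z)$ and $q_{m+1}=0$. Then $q$ is the mixture of the uniform distributions on $\{1,\dots,j\}$ with weights $j(q_j-q_{j+1})$. The first $j$ weights sum to
$$C_j(\beta)=\sum_{i\le j}(q_i-q_{j+1}).$$
If $j=m$ or $z_{j+1}=0$, then $C_j=1$. Otherwise put $r_i=z_i/z_{j+1}$, so that
$$C_j=\frac{A}{A+B},\qquad A=\sum_{i\le j}(r_i^\beta-1),\qquad B=j+\sum_{i>j}r_i^\beta.$$
Here $A\ge0$ is nondecreasing in $\beta$, and $B>0$ is nonincreasing. So every $C_j$ is nondecreasing in $\beta$, and we can take $J_x(\beta,\xi)=\min\{j:C_j(\beta)\ge\xi\}$. ∎

For $y\in(0,1)$, define the nondecreasing function $f_y(u)=1/\max(1-u,y)^2$ on $[0,1]$. The next inequality is the reason that many classes are no harder than two.

**Lemma 2.** *Let $U$ be uniform on $[0,1]$, and let $J\in[m]$ be a nonincreasing function of $U$. Put $v_\ell=\mathbb E[\mathbf 1(\ell\le J)/J]$. For every $y\in[2/5,1)$,*
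$$\mathbb E\big[f_y(U)(v_1-v_J)\big]\le2(1-v_1).$$

*Proof.* Since $v_1\ge v_J$ and $f_y\le f_{2/5}$, we may take $y=2/5$. Direct integration gives $\int_0^{1-F}f_{2/5}=(1-F)\gamma(F)$, where
$$\gamma(F)=\frac1F\ \ \text{ for }F\ge\tfrac25,\qquad\gamma(F)=\frac{16-25F}{4(1-F)}\ \ \text{ for }F<\tfrac25 .$$
These formulas show that $\gamma\le4$. Also $\gamma(F)\le1/F$, because $f_{2/5}(u)\le(1-u)^{-2}$.

Let $w_i=\Pr(J=i)$ and $F_i=\Pr(J\le i)$. We have $v_1-v_J=\sum_{i<J}w_i/i$, and the event $\{J>i\}$ equals $\{U<1-F_i\}$ up to a null set. Moreover, $1-1/J=\sum_{i<J}\frac1{i(i+1)}$. The claim therefore reads
$$\sum_ib_i(1-F_i)\le\sum_i\frac2{i(i+1)}(1-F_i),\qquad b_i=\frac{w_i\gamma(F_i)}i.$$
The sequence $1-F_i$ is nonnegative and nonincreasing. By summation by parts, it suffices to show that $\sum_{i\le j}b_i\le2j/(j+1)$ for all $j$. This follows from three bounds.

*First, $b_1\le1$.* This holds because $b_1=F_1\gamma(F_1)$.

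*Second, $b_1+b_2\le4/3$.* If $F_2=0$, both terms vanish. Otherwise $b_2\le\frac12(1-F_1/F_2)\le\frac12(1-F_1)$, so it is enough that $F\gamma(F)\le\frac56+\frac F2$. For $F\ge1/3$ this follows from $F\gamma(F)\le1$. For $F<1/3$ it rearranges to $69F^2-52F+10\ge0$, which holds because $52^2<4\cdot69\cdot10$.

*Third, $\sum_ib_i\le3/2$.* Since $\min(4,1/F)$ is nonincreasing,
$$\sum_{i\ge3}b_i\le\frac13\int_{F_2}^1\min(4,1/F)\,dF.$$
If $F_2\le1/4$, then
$$\sum_ib_i\le4F_2+\frac{1-4F_2+\ln4}3\le1+\frac{\ln4}3<\frac32.$$
If $F_2>1/4$, then $b_1+b_2\le\min(1,4F_1)+\frac12(1-F_1/F_2)$. As a function of $F_1$, the right side is largest at $F_1=1/4$. Hence
$$\sum_ib_i\le\frac32-\frac1{8F_2}+\frac13\ln\frac1{F_2}<\frac32,$$
where the last step uses $\ln r\le r/\mathrm e$ and $3\mathrm e>8$. ∎

**Lemma 3.** *For every $k$-nested family and finite $\mathcal H$, some distribution $\sigma$ satisfies (4) with $\rho=\rho_k$.*

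*Proof.* Write $\rho=\rho_k$, and let $h_\theta$ minimize $\hat R_{p^\theta}$ over $\mathcal H$. Each $\theta$ imposes a closed constraint on $\sigma$, which ranges over a compact simplex. We may therefore assume that $\Theta$ is finite. By the minimax theorem, it suffices to find, for each prior $\pi$ on $\Theta$, a distribution $\sigma$ with
$$\mathbb E_{h\sim\sigma}\hat R_{\bar p}(h)\le\rho\,\mathbb E_{\theta\sim\pi}\hat R_{p^\theta}(h_\theta),\qquad\text{where }\bar p=\mathbb E_{\theta\sim\pi}p^\theta.\tag{6}$$

*Reweighting the prior.* Draw $\theta\sim\pi$. For each $g$, draw $U_g$ uniformly between $\pi\{\theta':\theta'_g<\theta_g\}$ and $\pi\{\theta':\theta'_g\le\theta_g\}$. Then $U_g$ is uniform on $[0,1]$, and $\theta_g$ is almost surely a nondecreasing function of $U_g$. Set
$$\omega=\frac{\rho-1}2\,f_y\big(\min_gU_g\big),\qquad y=\begin{cases}\sqrt2-1,&k=1,\\1-1/k,&k\ge2.\end{cases}$$
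In both cases $y>2/5$. We claim that $\omega\le\rho$ and $\mathbb E\omega\ge1$.

For $k=1$, we have $\rho=1/(1-2y^2)$, so $(\rho-1)/2=\rho y^2$ and $\omega\le\rho$. Since $\int_0^1f_y=2/y-1$ and $y^2+2y=1$,
$$\mathbb E\omega=\rho(2y-y^2)=\rho(1-2y^2)=1.$$

For $k\ge2$, we have $\rho=1+2y$. Thus $\omega\le1/y\le\rho$, because $y\ge1/2$. By the union bound, $\min_gU_g$ stochastically dominates the uniform law on $[0,1/k]$. Hence
$$\mathbb E\omega\ge yk\int_0^{1/k}\frac{du}{(1-u)^2}=k(1-y)=1.$$

This proves the claim. Put $\bar\omega=\omega/\mathbb E\omega$ and $\sigma(h)=\mathbb E[\bar\omega\,\mathbf 1(h_\theta=h)]$. Then
$$\mathbb E\bar\omega=1,\qquad\bar\omega\le\rho,\qquad\bar\omega\le\frac{\rho-1}2f_y(U_g)\ \text{ for every }g.\tag{7}$$

*Verifying (6).* Both sides of (6) are averages over $x\sim\nu$ and a uniform $\xi$, so fix $x$ and $\xi$. Let $U=U_{g(x)}$ and $J=J_x(\theta_{g(x)},\xi)$, so that $J$ is a nonincreasing function of $U$. Let $L$ be the position of $h_\theta(x)$ in the ordering at $x$. With $v_\ell$ as in Lemma 2, it suffices to prove
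$$\mathbb E\big[\bar\omega(1-v_L)\big]\le\rho\,\mathbb E\Big[1-\frac{\mathbf 1(L\le J)}J\Big].$$
The sequence $v_\ell$ is nonincreasing, and $0\le v_\ell\le1/\ell$. Therefore
$$1-v_L\le(1-v_1)+(v_1-v_J)+\frac{\mathbf 1(L>J)}J.$$
Multiply by $\bar\omega$ and take expectations. By (7) and Lemma 2,
$$\mathbb E\big[\bar\omega(1-v_L)\big]\le(1-v_1)+(\rho-1)(1-v_1)+\rho\,\mathbb E\frac{\mathbf 1(L>J)}J .$$
Since $v_1=\mathbb E[1/J]$, the right side equals $\rho\,\mathbb E[1-\mathbf 1(L\le J)/J]$. ∎

Lemmas 1 and 3 give (4) for $\mathcal P_k$.

It remains to treat $\mathcal P_{\rm ord}$ with $m=2$. Let $q^c(x)$ be uniform on both labels if $s(x)<c$, and a point mass on $t(x)$ otherwise. These functions form a 1-nested family with parameter $\theta=-c$, and $\hat R_{q^c}=Q_c$. Let $\sigma$ be the distribution given by Lemma 3. For $m=2$ we have $e=0$ and equality in (5). Hence, for every $p\in\mathcal P_{\rm ord}$ and $h'\in\mathcal H$,
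$$\mathbb E_{h\sim\sigma}\hat R_p(h)=\mathbb E_C\,\mathbb E_{h\sim\sigma}Q_C(h)\le\rho_1\mathbb E_CQ_C(h')=\rho_1\hat R_p(h').$$

### A.3 Proof of Theorem 1

Apply the preceding results to the empirical distribution of $S^u$, so that (4) holds for every sample. Fix $p\in\mathcal P$, and let $\Gamma$ be the sum of the sampling error and the teacher error.

Every $h$ satisfies $|R_p(h)-R(h)|\le\frac12\mathbb E\|p-p^*\|_1$. Hoeffding's inequality and a union bound therefore give $\max_{h\in\mathcal H}|\hat R_p(h)-R(h)|\le\Gamma$ with probability at least $1-\delta$. On this event,
$$\mathbb E_\sigma R(h)\le\mathbb E_\sigma\hat R_p(h)+\Gamma\le\rho\min_{h\in\mathcal H}\hat R_p(h)+\Gamma\le\rho\cdot\mathrm{OPT}+(\rho+1)\Gamma.\qquad∎$$

### A.4 Proof of Theorem 2

The upper bounds follow from (4) with $\nu=D_{\mathcal X}$, together with $\mathcal P_k\subseteq\mathcal P_{\rm top}$. For the lower bounds we use two labels and give all others probability zero.

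**One temperature, and confidence order.** Use the example of Section 1.1, with teacher log-odds $T$ at $a$. Consider the two distributions given by $\beta=1$ and $\beta=T^{-2}$. Both belong to $\mathcal P_1\cap\mathcal P_{\rm ord}$, and they present the same input to the rule. As $T\to\infty$, their risks converge to the entries of the table there.

Suppose the rule returns $h_b$ with probability $q$. Up to errors that vanish uniformly in $q$, its two ratios are
$$1+(1-q)\frac{1-\lambda}\lambda\qquad\text{and}\qquad1+2q\lambda.$$
For $\lambda=1/2$ and $q\in\{0,1\}$, one of these equals 2. For general $q$, if both are at most $\rho$, then
$$1=(1-q)+q\le(\rho-1)\Big(\frac\lambda{1-\lambda}+\frac1{2\lambda}\Big).$$
At $\lambda=\sqrt2-1$ the last factor is $\sqrt2+\frac12$. Thus $\rho\ge1+1/(\sqrt2+\frac12)=\rho_1$.

**Several temperatures.** Take $k\ge2$ equally likely inputs, one in each group, each with teacher log-odds $T$. Student $h_i$ contradicts the teacher only at input $i$. In distribution $j$, set $\beta_j=T^{-2}$ and all other coordinates of $\beta$ to 1. As $T\to\infty$, student $h_j$ has risk tending to $1/(2k)$, and every other student has risk tending to $3/(2k)$.

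The rule's input does not depend on $j$. So some $h_j$ is chosen with probability at most $1/k$, and some $h_j$ is never chosen if the rule is deterministic. This gives the bounds $3-2/k$ and 3. The bounds for $\mathcal P_{\rm top}$ follow because it contains $\mathcal P_k$ for every $k$. ∎

### A.5 Proof of Theorem 3

Both constructions have $d$ blocks of inputs. Any remaining mass lies on one extra input, where the label is always $m$ and every student predicts $m$.

**(a)** Block $i$ consists of the inputs $(i,1),\dots,(i,r)$, each of mass $2\tau/d$. For $j\in[r]^d$, student $h_j$ predicts 1 at the inputs $(i,j_i)$ and $m$ elsewhere. Under $D_{j^*}$, the label is uniform on $\{1,m\}$ at the inputs $(i,j_i^*)$ and equals $m$ elsewhere. The Bayes classifier is the constant $m$, and
$$R(h_j)=\tau+\frac{2\tau}d\,\#\{i:j_i\ne j^*_i\}.$$

**(b)** Block $i$ is a single input of mass $2\tau/d$. For $j\in[m-1]^d$, student $h_j$ predicts $j_i$ there. Under $D_{j^*}$, its label is uniform on $\{j_i^*,m\}$. Then
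$$R(h_j)=\tau+\frac\tau d\,\#\{i:j_i\ne j^*_i\}.$$
The teacher is $\phi(p^*)$, where
$$\phi(z)_\ell=z_{\max}\mathbf 1(\ell=\arg\max z)+\frac{1-z_{\max}}m.$$
Every gap below the top coordinate of $\phi(z)$ equals $z_{\max}$, so $\phi$ is margin-preserving. The top coordinate is strictly increasing in $z_{\max}$, so $p^*\in\mathcal P_{\rm ord}$. In this case put $r=m-1$.

**Both cases.** The class has Natarajan dimension $d$, since it shatters one input from each block and no two inputs from the same block. Neither the teacher nor the marginal depends on $j^*$.

Draw $j^*$ uniformly from $[r]^d$, and let $h_{\hat\jmath}$ be the rule's output. Fix $i$, and replace the label of every sampled example in block $i$ by $m$. The modified sample is independent of $j_i^*$. It differs from the original with probability at most $n\tau/d$. Therefore
$$\Pr(\hat\jmath_i=j^*_i)\le\frac1r+\frac{n\tau}d.$$
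Substituting into the risk formulas proves both bounds on average over $j^*$, and hence for some $j^*$. ∎

### A.6 Proof of Theorem 4

Put $\eta=\varepsilon/11$, and choose $N$ so large that
$$K\big(2+\eta^{-1}\ln(N/\eta)\big)\le\varepsilon N.$$

**Construction.** Let the marginal be uniform on $[0,1]$. Partition this interval into $X_1,\dots,X_{N+1}$, with masses $\mu_i$ proportional to $(1+1/\eta)^i$. Then $\sum_{i<j}\mu_i\le\eta\mu_j$ for every $j$. On $X_i$, the teacher favors label 2 with log-odds $T^{2i}$.

Problem $j\in[N]$ has $\alpha=T^{2j+1}$. As $T\to\infty$, its labels become fair coins on $X_1,\dots,X_j$ and noiseless on the remaining intervals. Identify a student with the set on which it contradicts the teacher. The class $\mathcal H_j$ consists of:

- the set $G_j$, made of $X_j$ and a subset of mass $\eta\mu_j/N$ from each $X_i$ with $i>j$;
- for each $i>j$, a set $B_{ji}\subset X_i$ of mass $(1-\eta)\mu_j$;
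- for each $i>j$, the set $G_j\cup X_i$.

In the limit, $G_j$ has risk at most $(1+3\eta)\mu_j/2$, and every other student has risk at least $(3-2\eta)\mu_j/2$. Since $(3-2\eta)/(1+3\eta)>3-\varepsilon$, we can fix $T$ so that, in each of the $N$ problems, every student other than $G_j$ has risk at least $(3-\varepsilon)\mathrm{OPT}>0$.

**One relabeling solves few problems.** Fix $\psi$, and let $w_i$ be the value of $\psi(p^t)_2-\psi(p^t)_1$ on $X_i$. Up to an additive constant, the relabeled risk of a student $A$ is $\sum_iw_i\,D_{\mathcal X}(A\cap X_i)$.

Say that $\psi$ *solves* problem $j$ if $G_j$ minimizes this risk over $\mathcal H_j$ and $w_i\ne0$ for all $i>j$. If $\psi$ does not solve $j$, then some minimizer differs from $G_j$: either $G_j$ is not a minimizer, or it ties with some $G_j\cup X_i$. If in addition $\psi$ never outputs $(\frac12,\frac12)$, then every minimizer differs from $G_j$.

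Suppose $\psi$ solves $j$. Comparing $G_j$ with $G_j\cup X_i$ shows that $w_i>0$ for all $i>j$. Let $I_j$ and $S_j$ be the minimum and maximum of these weights. Comparing $G_j$ with the best $B_{ji}$ gives
$$w_j+\frac\eta N S_j\le(1-\eta)I_j.\tag{8}$$

Let $j_0<j_1<\dots<j_r$ be the solved problems, and suppose $r\ge1$. For $a\ge1$ we have $w_{j_a}\ge I_{j_{a-1}}>0$. So (8) yields both $I_{j_{a-1}}\le(1-\eta)I_{j_a}$ and $S_{j_1}\le(N/\eta)I_{j_1}$. Since $I_{j_r}\le S_{j_1}$,
$$I_{j_1}\le(1-\eta)^{r-1}I_{j_r}\le(1-\eta)^{r-1}\frac N\eta\,I_{j_1}.$$
Thus $r-1\le\eta^{-1}\ln(N/\eta)$, and $\psi$ solves at most $2+\eta^{-1}\ln(N/\eta)$ problems.

**Averaging.** By the choice of $N$, every realization of $\psi_1,\dots,\psi_K$ solves at most $\varepsilon N$ problems in total. Hence there is a problem $j$ for which the probability that any of the $K$ relabelings solves it is at most $\varepsilon$. This problem has the required property. ∎
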